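# Generic Hydronic Networks with Pipe Friction Are Determined by the Response of a Single Valve

Claude

*Autonomous unpublished manuscript*

**Abstract.** Model-based control of hydronic heating needs the layout and resistances of the installed pipe network, which are often unknown. If all pressure losses are quadratic, one valve sees the emitters in parallel with it only as a lumped resistance. We show that pipe friction removes this obstruction. We consider networks with one pump in which every branch has a quadratic loss and a friction loss with a common rational exponent in $(3/2,2)$. The graph is arbitrary, except that it has no idle branches and no two branches in series. For almost all parameters and valve positions, $2n+2$ exact steady-state flow measurements at one valve of known characteristic single out a network with $n$ branches among all networks with at most $n$ branches. They determine its loops, all loss coefficients, the friction exponent, and the location and head of the pump, whereas $2n$ measurements do not suffice. If the pump head is known, the exact temperature response of one room over an interval of valve positions can replace the flow measurements. For parallel emitters with Blasius friction, distinct crossover pressures, and known pump and valve branches, identification becomes a convex problem with a unique solution. These are results on exact data: even in the parallel case, recovery from one valve is exponentially ill-conditioned.

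## I. INTRODUCTION

Heat emitters that share a pump compete for water, so a controller that allocates flow among them needs a hydraulic model. Chanfreut, Shakhesi, Lazar, and Heemels [1] build such a model into model predictive control (MPC), and report a cost increase of at least 10.9% when the coupling is ignored. They name two obstacles to this approach. The first is nonlinearity, which they treat by a Koopman lifting. The second is that the installed system often differs from its construction plans, so the model has to be inferred from operating data. They leave this identification to future work.

This paper concerns the second obstacle. Before an estimator is designed, one must know what the available signals determine. Since the flow through one valve depends on the whole network, we ask how much of the network can be recovered from that flow alone. In the model of [1] the answer is very little: the other emitters, with resistances $\kappa_j$, enter only through $\sum_j\kappa_j^{-1/2}$.

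Existing steady-state methods take the graph as given and use measurements at several locations. Calibration by nonlinear programming can fit exact data without returning the true parameters [2]. Liu, Wang, and Luo [3] identify resistances from pressures and flows at the boundary nodes, and Agner et al. [4] estimate the parameters of a tree network from the flows and valve positions of its consumers. Other methods use fast pressure transients [5]. The theory of resistor networks also suggests that many sensors are necessary. A linear network with $k$ terminals reveals only $k(k-1)/2$ numbers, and the recoverable circular planar graphs are characterized in [6], [7]. Johnson [8] showed that the same graphs are recoverable when the branch laws are nonlinear and unknown. In neither setting do two terminals reveal more than one equivalent branch.

A nonlinearity of known form can help, as observed for partial differential equations with full boundary data [9], [10]. In particular, Cârstea and Kar [9] separate two terms of different homogeneity by scaling the data. Pipe networks have two such terms: fittings and valves cause quadratic losses, while wall friction has a fractional exponent. We show that the fractional exponent separates not only the two terms but also the individual branches. The paper makes three contributions.

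1. We lift the steady-state equations to a complex algebraic curve and prove that it is irreducible for generic parameters. Any measured arc therefore determines all sheets of the valve response. On these sheets, the friction term of each branch is multiplied by its own root of unity.
2. We deduce that one valve determines a generic network with both types of loss and without idle or series branches, including its unknown loop structure. Among networks with at most $n$ branches, $2n+2$ exact measurements at generic valve positions suffice, which is optimal to within one. If the pump head is known, the temperature response of one room can be used instead.
3. For the parallel configuration of [1] with Blasius friction and known pump and valve branches, we replace genericity by an explicit condition and reduce identification to a convex problem.

To the best of our knowledge, no earlier result recovers pipe networks of arbitrary size and topology from steady-state data at a single valve.

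Section II describes the model, and Section III develops the lifting. Section IV proves the identifiability results. Section V treats parallel emitters, and Section VI closes with open problems.

## II. MODELING

### A. Hydraulic model

A *network* has a directed multigraph $G$ with a set $\mathcal E$ of $n$ branches, a pump branch $p$, and a valve branch $v\neq p$. Mass balance requires the vector $f$ of flow rates to lie in the cycle space $Z$ of $G$. The pressure drop along branch $e$ is

$$\Delta p_e=s_ef_e|f_e|+r_ef_e|f_e|^{\gamma-1}-h\,\delta_{ep},\tag{1}$$

where $s_e,r_e,h>0$ and $\delta$ is the Kronecker symbol. We collect the $2n+1$ parameters in $\theta=(s,r,h)$.

The first term in (1) accounts for fittings, emitters, and valves that are held fixed. The second is pipe friction. The quadratic pump curve of [1] supplies the constant $h$ and part of $s_p$. The sum of a friction loss and a quadratic loss is the standard description of a pipe [11], and the model of [1] is the limit $r=0$ on a parallel graph.

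**Assumption 1.** *The friction exponent is a rational number $\gamma=a/b\in(3/2,2)$, written in lowest terms.*

This includes the Blasius exponent $7/4$ and the Hazen–Williams exponent $1.852$. It implies $b\ge3$. The exponent is part of the network and need not be known.

The valve in branch $v$ adds the pressure drop $\kappa f_v|f_v|$. As in [1], $\kappa=(\kappa_{\mathrm v}/u)^2$ is a known function of the valve position $u$, so we regard $\kappa>0$ as the input. The steady flow satisfies the loop equations

$$\sum_e z_e\Delta p_e+\kappa z_vf_v|f_v|=0\qquad\text{for all }z\in Z.\tag{2}$$

Equivalently, it is the unique minimizer over $Z$ of

$$\sum_e\Big(\frac{s_e|f_e|^3}{3}+\frac{r_e|f_e|^{\gamma+1}}{\gamma+1}\Big)-hf_p+\frac{\kappa|f_v|^3}{3}.\tag{3}$$

The *response* of the network is the function $\mu(\kappa)=|f_v|$.

### B. Thermal model

Following [1], the temperature $T$ of the zone served by branch $v$ obeys

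$$\dot T=D(\kappa)\,(T^{\mathrm{sup}}-T)+\omega,\qquad D(\kappa)=\beta\,\mu(\kappa)\big(1-e^{-c/\mu(\kappa)}\big).\tag{4}$$

Here $\beta,c>0$ are thermal constants, $T^{\mathrm{sup}}>T$ is the known supply temperature, and $\omega$ collects wall exchange, losses, and gains. Suppose that $\omega$ is continuous in time. Opening the closed valve to resistance $\kappa$ then makes $\dot T$ jump by $D(\kappa)(T^{\mathrm{sup}}-T)$. Thus $D$ can be read from the zone temperature.

### C. Admissibility and equivalence

Two features can never be identified. A branch that shares no cycle with the pump is *idle*, since it carries no flow. Two branches that are not bridges but together form an edge cut are *in series*: their flows agree up to sign, so only the sums of their coefficients matter.

We call a network *admissible* if any two branches lie on a common cycle and no two are in series. This allows parallel, branched, and meshed layouts, planar or not.

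Two admissible networks are *equivalent* if they have the same $\gamma$ and $h$, and some bijection between their branches preserves the cycles, the branches $p$ and $v$, and all $s_e$ and $r_e$. By Whitney's theorem [12], the graphs then differ only by detaching two-terminal parts and reattaching them the other way round, and they are isomorphic if they are 3-connected. Such a change affects no flow magnitude, so this ambiguity is unavoidable.

A vector is *generic* if its entries are algebraically independent over $\mathbb Q$. Lebesgue-almost every vector is generic.

## III. ALGEBRAIC LIFTING OF THE VALVE RESPONSE

Throughout this section the network is admissible. We extend $Z$ to complex scalars and set $d=\dim Z$ and $Z_0=\{z\in Z:z_v=0\}$. Products, quotients, and powers of vectors are entrywise. Orthogonality refers to the bilinear form $z^\top z'$.

Let $d(A)$ be the dimension of the space of vectors in $Z$ supported in $A\subseteq\mathcal E$. The vectors of minimal support in $Z$ are the multiples of signed indicator vectors of cycles. Admissibility therefore gives the following facts.

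- **(G1)** If $\emptyset\ne A\ne\mathcal E$, then $d(A)+d(\mathcal E\setminus A)<d$, because some cycle meets both sets.
- **(G2)** The hyperplanes $\{z_e=0\}$ of $Z$ are distinct. Since $G$ is 3-edge-connected, Menger's theorem gives, for each $e$, two cycles whose only common branch is $e$.
- **(G3)** Let $\lambda$ have no zero entry. If $\lambda Z$ is the cycle space of a graph on the same branches, then the two graphs have the same cycles and all $\lambda_e$ agree up to sign. If $\lambda Z=Z$, then all $\lambda_e$ are equal.

### A. Change of variables

**Lemma 1 (No stagnation).** *If $(\theta,\kappa)$ is generic, then every steady flow rate is nonzero and $f_p>0$.*

The proof is in Appendix A. Fix a generic $(\theta,\kappa_0)$ and orient every branch along its flow. For $\kappa$ near $\kappa_0$ the flows remain positive. In the variables $t_e=f_e^{1/b}$, the law (1) becomes the polynomial

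$$\varphi_e(t)=s_et_e^{2b}+r_et_e^{a}-h\,\delta_{ep}.$$

We now allow complex values and define

$$Y=\{t\in(\mathbb C\setminus\{0\})^{\mathcal E}:t^b\in Z\},\qquad X_\theta=\{t\in Y:\varphi(t)\perp Z_0\}.$$

On $X_\theta$, consider the functions

$$m=t_v^b,\qquad P=z^\top\varphi(t),$$

where $z\in Z$ is any vector with $z_v=1$. The choice of $z$ does not affect $P$. By (2), the physical steady states near $\kappa_0$ lie in $X_\theta$ and satisfy

$$(m,P)=\big(\mu(\kappa),\,-\kappa\,\mu(\kappa)^2\big).\tag{5}$$

Both functions are therefore known along an arc of $X_\theta$.

### B. Modes of the frictionless network

For large flows, the quadratic losses dominate. We call $\bar f\in Z$ a *mode* if $\bar f_v=1$ and $s\bar f^2\perp Z_0$. Modes are in general complex.

**Lemma 2 (Modes).** *Let $s$ be generic.*

*(a) A nonzero $f\in Z$ with $sf^2\perp Z_0$ has no zero entry.*

*(b) There are exactly $2^{d-1}$ modes. They are algebraic over $\mathbb Q(s)$ and span $Z$. For each mode, the form $\sum_es_e\bar f_ez_ez'_e$ is nondegenerate on $Z_0$.*

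*(c) Distinct modes have distinct values of $\sum_es_e\bar f_e^{\,3}$.*

This lemma is also proved in Appendix A.

A *root mode* is a vector $\bar t$ such that $\bar f=\bar t^{\,b}$ is a mode. To each root mode we associate

$$q=s\bar f^{\,3},\qquad w=r\,\bar t^{\,a+b},\qquad W=Z_0/\bar f,\qquad K=B\big(B^\top\operatorname{diag}(q)B\big)^{-1}B^\top,\tag{6}$$

where the columns of $B$ form a basis of $W$. The inverse exists by Lemma 2(b). The symmetric matrix $K$ depends on $\bar t$ only through $\bar f$, and

$$q\perp W,\qquad \operatorname{range}K=W,\qquad K\operatorname{diag}(q)K=K.\tag{7}$$

### C. Expansion for large flows

**Proposition 1 (Sheets at infinity).** *Let $\theta$ be generic. For all sufficiently large real $m$, the points of $X_\theta$ with $t_v^b=m$ correspond one-to-one to the root modes, and $t=m^{1/b}(\bar t+o(1))$. The value of $P$ at such a point is*

$$P_{\bar t}(m)=m^2\,\Psi_{\bar t}(m^{\gamma-2},m^{-2}),$$

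*where $\Psi_{\bar t}$ is holomorphic near the origin and*

$$\Psi_{\bar t}(\varepsilon,\eta)=\sum_eq_e+\varepsilon\sum_ew_e-\frac{2\gamma-1}{4}\,\varepsilon^2w^\top Kw-\eta h\bar f_p+O\big(|\varepsilon|^3+|\varepsilon\eta|+|\eta|^2\big).\tag{8}$$

*Moreover, $\Psi_{\bar t}(\varepsilon,0)$ does not depend on $p$ or $h$.*

*Proof.* Put $t=m^{1/b}y$, $\varepsilon=m^{\gamma-2}$, and $\eta=m^{-2}$. The equations become

$$y^b\in Z,\qquad y_v^b=1,\qquad \big(s_ey_e^{2b}+\varepsilon r_ey_e^a-\eta h\delta_{ep}\big)_e\perp Z_0.$$

Their solutions stay bounded as $m\to\infty$. Otherwise a limit of $(y/\|y\|)^b$ would be a nonzero $f\in Z$ with $sf^2\perp Z_0$ and $f_v=0$, contrary to Lemma 2(a). Hence, for large $m$, every solution is close to a root mode.

Near $\bar t$, use the coordinates $\xi=(y/\bar t)^b-\mathbf 1\in W$. The remaining equations say that the vector with entries

$$q_e(1+\xi_e)^2+\varepsilon w_e(1+\xi_e)^\gamma-\eta h\bar f_p\delta_{ep}\tag{9}$$

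is orthogonal to $W$. At the origin, their Jacobian with respect to $\xi$ is the invertible matrix $2B^\top\operatorname{diag}(q)B$. The implicit function theorem gives a unique small solution, holomorphic in $(\varepsilon,\eta)$, with

$$\xi=-\tfrac{\varepsilon}{2}Kw+O(|\varepsilon|^2+|\eta|).$$

Taking $z=\bar f$ in the definition of $P$ shows that $P/m^2$ is the sum of the entries (9). Since $q\perp W$, this sum equals

$$\sum_eq_e+\sum_eq_e\xi_e^2+\varepsilon\sum_ew_e(1+\xi_e)^\gamma-\eta h\bar f_p.$$

Substituting $\xi$ and using (7) gives (8). For $\eta=0$, neither $p$ nor $h$ appears in (9). ∎

### D. Irreducibility

The sheets in Proposition 1 are complex and far from any operating point. The next result connects them to the measurements. Its proof adapts the classical fiber-square argument for Bertini's theorem [13], and it needs both coefficients of every branch.

**Proposition 2 (Irreducibility).** *If $\theta$ is generic, then $X_\theta$ is an irreducible curve.*

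*Proof.* The map $t\mapsto t^b$ makes $Y$ a covering of the complement in $Z$ of the hyperplanes $\{z_e=0\}$. These are distinct by (G2). A small loop around the $e$th hyperplane therefore multiplies $t_e$ by a primitive $b$th root of unity and fixes the other coordinates. Thus $Y$ is connected, and it is smooth and irreducible of dimension $d$.

Let the parameter vector $\vartheta$ range over $\mathbb C^{2n+1}$, and define

$$\mathcal X_1=\{(t,\vartheta):t\in X_\vartheta\},\qquad \mathcal X_2=\{(t,\tilde t,\vartheta):t,\tilde t\in X_\vartheta,\ \ t_e^{2b-a}\ne\tilde t_e^{\,2b-a}\text{ for all }e\}.$$

Each $t\in Y$ imposes $d-1$ independent linear conditions on $\vartheta$. So $\mathcal X_1$ is a vector bundle over $Y$, and is smooth and irreducible of dimension $2n+2$.

The inequalities defining $\mathcal X_2$ make $(s_e,r_e)\mapsto(\varphi_e(t),\varphi_e(\tilde t))$ bijective for each $e$ and fixed $h$. Hence the $2(d-1)$ conditions on $\vartheta$ are independent. So $\mathcal X_2$ is a vector bundle over a Zariski-open subset of $Y\times Y$, and is irreducible of dimension $2n+3$. Both varieties are defined over $\mathbb Q$.

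The generic vector $\theta$ is a regular value of the projection of $\mathcal X_1$. Thus $X_\theta$ is a smooth curve, nonempty by Proposition 1. Its components are disjoint and are defined over the algebraic closure $L$ of $\mathbb Q(\theta)$.

No coordinate $t_e$ is constant on a component. Indeed, a point $t$ of that component with transcendence degree one over $L$ gives a point $(t,\theta)$ of transcendence degree $\dim\mathcal X_1$ over $\mathbb Q$. If $t_e\in L$, the polynomial relation between $t_e$ and $\theta$ would hold on all of $\mathcal X_1$. Then $t_e$ would take finitely many values on $X_\theta$, contrary to Proposition 1.

Suppose that $C_1\ne C_2$ are components. Choose $t\in C_1$ of transcendence degree one over $L$. Then choose $\tilde t\in C_1$ and $\hat t\in C_2$, each of transcendence degree one over $L(t)$. By the preceding paragraph, all coordinates of $\tilde t$ and $\hat t$ are transcendental over $L(t)$. Hence $(t,\tilde t,\theta)$ and $(t,\hat t,\theta)$ lie in $\mathcal X_2$.

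Both points have transcendence degree $2n+3$ over $\mathbb Q$, so they satisfy the same polynomial relations over $\mathbb Q$. Some field automorphism of $\mathbb C$ therefore fixes $t$ and $\theta$ and sends $\tilde t$ to $\hat t$. It permutes the components of $X_\theta$, and it preserves $C_1$ because it fixes $t$. This gives $\hat t\in C_1$, a contradiction. ∎

## IV. IDENTIFIABILITY

In this section, primes refer to a second network. Its graph, pump location, exponent, and parameters may all differ from those of the first.

### A. Reconstruction from the response

**Theorem 1 (Generic uniqueness).** *Under Assumption 1, two admissible networks, each with generic parameters, are equivalent if their responses agree on an open interval.*

*Proof.* *Step 1: The sheets agree.* Choose $\kappa_0$ in the interval and transcendental over $\mathbb Q(\theta,\theta')$. By Lemma 1, we can orient both networks along their flows at $\kappa_0$.

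By Proposition 2, the Zariski closure of the image of $X_\theta$ under $(m,P)$ is an irreducible plane curve. The same holds for the second network. By (5), the two plane curves share infinitely many points, so they coincide. Each image omits only finitely many points of its closure. The finite sets $\{P_{\bar t}(m)\}$ and $\{P'_{\bar t'}(m)\}$ are therefore equal for all large $m$. By analyticity, the two networks have the same set of sheets, regarded as functions of $m$.

Root modes are algebraic over $\mathbb Q(s)$, and $r$ is algebraically independent over this field. Hence the $w_e$ are linearly independent over $\overline{\mathbb Q}$, and in particular $\sum_ew_e\ne0$. By (8), $P_{\bar t}(m)/m^2$ approaches its limit at the exact rate $m^{\gamma-2}$. Thus $\gamma=\gamma'$. Since $m^{-2}=o(m^{2\gamma-4})$, each sheet determines the three numbers

$$\sum_eq_e,\qquad\sum_ew_e,\qquad w^\top Kw.\tag{10}$$

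*Step 2: The branches are matched.* Fix root modes with $P_{\bar t}=P'_{\bar t'}$. By Lemma 2(c), the sheets that share the first number in (10) are exactly those above the mode $\bar f$ in the first network, and those above $\bar f'$ in the second.

Let $\mathbb U$ be the group of $b$th roots of unity. Multiplying $\bar t_e$ by $\zeta_e\in\mathbb U$ multiplies $w_e$ by $\zeta_e^a$, and $a$ is coprime to $b$. Consequently,

$$\big\{\big(\zeta^\top w,\ (\zeta w)^\top K(\zeta w)\big):\zeta\in\mathbb U^{n}\big\}=\big\{\big(\zeta'^\top w',\ (\zeta'w')^\top K'(\zeta'w')\big):\zeta'\in\mathbb U^{n'}\big\}.\tag{11}$$

Over the field $\mathbb Q(\mathbb U)$, the first coordinates in (11) span a space that has both $(w_e)$ and $(w'_e)$ as a basis. So $n=n'$, and matching elements of (11) satisfy $\zeta'=A\zeta$ for an invertible matrix $A$.

Every row $\alpha$ of $A$ satisfies $|\sum_e\alpha_e\zeta_e|^2=1$ for all $\zeta\in\mathbb U^n$. Since $b\ge3$, the characters $\zeta_e/\zeta_g$ with $e\ne g$ are distinct and nontrivial. Linear independence of characters gives $\alpha_e\overline{\alpha_g}=0$ for $e\ne g$. Each row thus has exactly one nonzero entry, which lies in $\mathbb U$. After relabeling the branches of the second network and changing the root mode above $\bar f'$, we have $A=I$ and $w=w'$.

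The second coordinates in (11) now give

$$\sum_{e,g}(K-K')_{eg}\,w_ew_g\,\zeta_e\zeta_g=0\qquad\text{for all }\zeta\in\mathbb U^n.$$

The characters $\zeta_e\zeta_g$ with $e\le g$ are distinct, again because $b\ge3$. Hence $K=K'$.

*Step 3: The graph and the loss coefficients agree.* By (7), $W=W'$. By (G2), $v$ is the only coordinate that vanishes on $W$, so $v=v'$. Furthermore,

$$Z/\bar f=W+\mathbb C\mathbf 1=Z'/\bar f'.$$

Apply (G3) to $\lambda=\bar f'/\bar f$, noting that $\lambda_v=1$. The two graphs have the same cycles, and $\lambda_e=\pm1$ for all $e$.

Consider the bilinear form $\sum_e(q_e-q'_e)x_ey_e$. It vanishes on $W\times W$ because $K=K'$. It vanishes on $W\times\{\mathbf 1\}$ by (7), and at $(\mathbf 1,\mathbf 1)$ by (10). So it vanishes on $Z/\bar f$. Evaluating it on the two cycles from (G2), divided by $\bar f$, gives $q_e=q'_e$.

Thus $s_e=\lambda_e^3s'_e$, and positivity forces $\lambda=\mathbf 1$. It follows that $s=s'$, $\bar f=\bar f'$, and $Z=Z'$. Finally, $w_e^b=r_e^b\bar f_e^{\,a+b}$ and $w=w'$ imply $r=r'$.

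*Step 4: The pumps agree.* The two networks now have the same root modes. The first number in (10) determines $\bar t^{\,b}$. The second determines $\bar t^{\,a+b}$, by the independence of the $r_e$. Together they determine $\bar t$, so $P_{\bar t}=P'_{\bar t}$ for every root mode.

By Proposition 1, $\Psi_{\bar t}(\varepsilon,0)=\Psi'_{\bar t}(\varepsilon,0)$, and therefore

$$0=\lim_{m\to\infty}\big(P'_{\bar t}(m)-P_{\bar t}(m)\big)=h\bar f_p-h'\bar f_{p'}.$$

The modes span $Z$, so $hz_p=h'z_{p'}$ on $Z$. By (G2), $p=p'$, and then $h=h'$. ∎

### B. Finitely many measurements

An estimator is not restricted to generic candidates, and it has only finitely many data. The main theorem removes both restrictions. Forcing a competing graph to be generic by a dimension count follows the treatment of unlabeled rigidity by Gortler, Theran, and Thurston [14].

**Theorem 2 (Identification from one valve).** *Under Assumption 1, consider an admissible network with $n$ branches and generic $\theta$. Consider also any network with at most $n$ branches and arbitrary positive parameters.*

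*(a) If their responses agree on an open interval, then the second network is admissible and equivalent to the first.*

*(b) The same conclusion holds if the responses agree at $\kappa_1,\dots,\kappa_{2n+2}$, where $(\theta,\kappa_1,\dots,\kappa_{2n+2})$ is generic.*

*(c) If only $2n$ of these values are used, infinitely many inequivalent networks on the graph $G$ fit the data.*

*Proof.* Since the exponent is rational, (3) and the Tarski–Seidenberg theorem show that the response is a semialgebraic function of $(\kappa,\theta)$, defined over $\mathbb Q$. We use the following standard fact [15]. A semialgebraic set defined over a field $L\subset\mathbb R$ is a finite union of connected analytic manifolds, and those of dimension zero can be taken to be points algebraic over $L$.

(a) Shrink the interval to an interval $J$ with rational endpoints. We claim that, if $\mu|_J$ is semialgebraic over a field $L$, then $\theta$ is algebraic over $L$.

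The set of positive parameter vectors on $G$ that produce this response on $J$ is semialgebraic over $L$. If the claim failed, $\theta$ would lie on a connected analytic manifold of positive dimension within this set. A nonzero rational polynomial does not vanish at $\theta$, so it vanishes only on a null subset of the manifold. There are countably many such polynomials, and the manifold therefore contains infinitely many generic points. By Theorem 1, each is a permutation of $\theta$, which is impossible.

By the claim, any such $L$ has transcendence degree at least $2n+1$. Taking $L=\mathbb Q(\theta')$ shows that the second network has exactly $n$ branches and that $\theta'$ is generic.

Suppose that the second network were not admissible. If two of its branches shared no cycle, then (3) would split over the blocks of its graph, and the response would not depend on the coefficients outside the block of the valve. If two branches were in series, the response would depend only on the sums of their coefficients. In both cases a field of transcendence degree less than $2n+1$ would define $\mu|_J$. So the second network is admissible, and Theorem 1 applies.

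(b) The vector $\theta'$ has at most $2n+1$ entries, so some $\kappa_j$ is transcendental over $L=\mathbb Q(\theta,\theta')$. The set on which the responses agree is semialgebraic over $L$ and contains $\kappa_j$. It therefore contains an open interval, and (a) applies.

(c) The map from the $2n+1$ parameters to the $2n$ measurements is semialgebraic over $\mathbb Q(\kappa_1,\dots,\kappa_{2n})$. Since $\theta$ is algebraically independent over this field, the map is analytic and of constant rank near $\theta$. Its fiber through $\theta$ has dimension at least one, while only finitely many parameter vectors on $G$ are equivalent to a given one. ∎

**Remark 1.** Some restriction on the competitor is necessary, because any branch other than $p$ and $v$ can be imitated by two identical branches in parallel. Friction is also necessary: for $r=0$, any two such branches in parallel act as a single branch.

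### C. Temperature measurements

**Corollary 1.** *Consider two networks as in Theorem 2, with the same pump head $h=h'$ and arbitrary positive thermal constants $(\beta,c)$ and $(\beta',c')$. If the functions $D$ and $D'$ in (4) agree on an open interval, then the networks are equivalent and $(\beta,c)=(\beta',c')$.*

*Proof.* On a subinterval, $\mu$ and $\mu'$ are positive analytic algebraic functions. Neither is constant, since $f_v$ determines the minimizer of (3), and then (2) determines $\kappa$.

Exponentials of algebraic functions with pairwise nonconstant differences are linearly independent over the algebraic functions; this classical fact is a special case of [16]. Apply it to the exponents $0$, $-c/\mu$, and $-c'/\mu'$ in the identity

$$\beta\mu-\beta'\mu'=\beta\mu\,e^{-c/\mu}-\beta'\mu'\,e^{-c'/\mu'}.$$

It shows that $c/\mu-c'/\mu'$ is constant. Applying it to $0$ and $-c/\mu$ then gives $\beta\mu=\beta'\mu'$, and hence $c/\mu=c'/\mu'$. Thus $\mu'=\lambda\mu$ with $\lambda=c'/c=\beta/\beta'$.

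Replace $(s',r',h')$ by $(s',\lambda^{\gamma'-2}r',\lambda^{-2}h')$. By (2), this divides all flows of the second network by $\lambda$, so its response becomes $\mu$. Theorem 2(a) gives equivalence and $\lambda^{-2}h'=h$. Therefore $\lambda=1$. ∎

## V. CASE STUDY: PARALLEL EMITTERS

Theorem 2 does not provide an efficient estimator. For the parallel configuration of [1], more can be said.

### A. A convex identification problem

Suppose that $\ell$ emitters with unknown coefficients are in parallel with branch $v$, and that the laws of $p$ and $v$ are known. A measurement of $\mu(\kappa)$ gives the common pressure drop $\pi>0$ from the law of $v$. The law of $p$ then gives the pump flow, and subtracting $\mu$ gives the total flow $F$ through the $\ell$ emitters. Distinct valve positions give distinct pressures, because $\pi$ determines all flows and hence $\kappa$.

Let $\psi$ be the inverse of $y\mapsto y^2+y^\gamma$ on $(0,\infty)$, and set

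$$k_e=(r_e/s_e)^{1/(2-\gamma)},\qquad\sigma_e=s_ek_e^2.$$

At the flow $k_e$, both losses of emitter $e$ equal $\sigma_e$, which we call its *crossover pressure*. The pairs $(k_e,\sigma_e)$ and $(s_e,r_e)$ determine each other, and $f_e=k_e\psi(\pi/\sigma_e)$. The measurements $(\pi_j,F_j)$ are thus linear in the measure $\nu^\star=\sum_ek_e\delta_{\sigma_e}$. This leads to the convex feasibility problem

$$\text{find a measure }\nu\ge0\text{ on }(0,\infty)\quad\text{such that}\quad\int\psi(\pi_j/\sigma)\,d\nu(\sigma)=F_j,\quad j=1,\dots,J.\tag{12}$$

**Lemma 3 (Zero count).** *Let $\gamma=2-1/N$ for an integer $N\ge3$. For distinct $\pi_1,\dots,\pi_J>0$ and nonzero $\lambda\in\mathbb R^J$, the function $g(y)=\sum_j\lambda_j\psi(\pi_jy)$ has at most $J-1$ zeros in $(0,\infty)$, counted with multiplicity.*

The proof is in Appendix B. The Blasius law is the case $N=4$. With this lemma, the classical argument for nonnegative measures and Chebyshev systems [17], [18] applies.

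**Theorem 3 (Convex identification).** *Let $\gamma=2-1/N$ for a known integer $N\ge3$, and let the $\ell$ crossover pressures be distinct. For exact measurements at any $J\ge2\ell+1$ distinct valve positions, $\nu^\star$ is the only solution of (12).*

*Proof.* Use $2\ell+1$ of the measurements. Choose $\lambda\ne0$ such that $g$ and its derivative vanish at all $\ell$ points $1/\sigma_e$. By Lemma 3, these zeros are exactly double and there are no others. We may therefore assume that $g>0$ elsewhere.

Every solution $\nu$ satisfies

$$\int g(1/\sigma)\,d\nu=\sum_j\lambda_jF_j=\int g(1/\sigma)\,d\nu^\star=0,$$

so it is supported on the points $\sigma_e$. By Lemma 3 with $J=\ell$, the matrix $[\psi(\pi_j/\sigma_e)]_{j,e=1}^{\ell}$ is nonsingular. The weights of $\nu$ are therefore the $k_e$. ∎

Problem (12) does not use the number $\ell$. The distinctness condition is needed to separate the emitters, since emitters with equal crossover pressures act exactly as one.

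### B. Measurement counts and conditioning

With friction included, the parallel model of the 20-zone building in [1] has $n=21$ branches. For generic parameters and valve positions, Theorem 2 shows that 44 exact measurements at one radiator determine all 43 parameters. They also exclude every other layout with at most 21 branches. Under the hypotheses of Theorem 3, any 39 valve positions determine the 19 unobserved emitters through (12).

**Remark 2.** The required precision grows exponentially with $\ell$. Let $\pi$ and the $\sigma_e$ lie in fixed compact subintervals of $(0,\infty)$, and let $\ell\ge2$. By analyticity, $\sigma\mapsto\psi(\pi/\sigma)$ is within $C\varrho^\ell$ of a polynomial of degree $2\ell-3$, where $C$ and $\varrho<1$ depend only on the intervals and on $\gamma$. The Gauss quadrature rule for $\nu^\star$ with $\ell-1$ nodes has positive weights and integrates such polynomials exactly. It describes $\ell-1$ emitters whose total flow differs from $F$ by at most $2C\varrho^\ell\sum_ek_e$.

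## VI. CONCLUSION AND FUTURE WORK

When every branch has both a quadratic loss and a friction loss satisfying Assumption 1, the exact response of one valve determines a generic admissible network up to equivalence. This includes the parallel and branched parts that a purely quadratic model lumps together. Among networks with no more branches, the number of measurements needed exceeds the number of unknown parameters by at most one. For parallel emitters under the hypotheses of Theorem 3, the identification problem is convex.

Remark 2 shows that one valve will not be enough for a large building with noisy data. It remains open how the conditioning improves with the number of actuated valves, and whether general networks admit an efficient reconstruction algorithm. The proofs also leave out irrational exponents and friction laws that are not powers.

## APPENDIX

We prove the two genericity lemmas first and then the zero count.

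### A. Proofs of Lemmas 1 and 2

*Proof of Lemma 1.* Applying (2) to a cycle through $p$ shows that $f\ne0$. Taking $z=f$ shows that $hf_p$ equals the total dissipation, so $f_p>0$.

Suppose that $A=\{e:f_e=0\}$ is nonempty. The field $\mathbb Q(f)$ has transcendence degree at most $d(\mathcal E\setminus A)$. Equations (2) impose $d-d(A)$ independent affine conditions on $s$, with coefficients algebraic over $\mathbb Q(f,r,h,\kappa)$. The transcendence degree of $s$ over $\mathbb Q(r,h,\kappa)$ is therefore at most

$$d(\mathcal E\setminus A)+n-d+d(A).$$

By (G1), this is less than $n$, contrary to genericity. ∎

*Proof of Lemma 2.* (a) Suppose that the zero set $A$ of $f$ is nonempty, and scale $f$ so that one entry equals 1. Then $\mathbb Q(f)$ has transcendence degree at most $d(\mathcal E\setminus A)-1$. The condition $sf^2\perp Z_0$ imposes at least $d-1-d(A)$ independent linear conditions on $s$. As in the preceding proof, (G1) contradicts the genericity of $s$.

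(b) Consider all pairs $(f,s)$ such that $f\in Z$ has no zero entry, $f_v=1$, and $sf^2\perp Z_0$. They form a vector bundle of rank $n-d+1$ over a base of dimension $d-1$, defined over $\mathbb Q$. A generic $s$ is a regular value of the projection of this $n$-dimensional variety to $\mathbb C^n$. The kernel of the differential of the projection is $\{z\in Z_0:sfz\perp Z_0\}$, so this space is zero. This is the asserted nondegeneracy.

By (a), the modes are all the common zeros of $d-1$ quadrics in the projective space of $Z$. They are simple zeros by nondegeneracy. Bézout's theorem gives exactly $2^{d-1}$ of them, and this finite set is algebraic over $\mathbb Q(s)$. A finite set cut out by quadrics in a projective space of dimension $d-2$ has at most $2^{d-2}$ points. Hence the modes lie in no hyperplane of $Z$.

(c) The derivation $\partial_e=\partial/\partial s_e$ extends to the algebraic closure of $\mathbb Q(s)$. Every mode satisfies $\partial_e\bar f\in Z_0$, and therefore

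$$\partial_e\sum_gs_g\bar f_g^{\,3}=\bar f_e^{\,3}+3\,(s\bar f^2)^\top\partial_e\bar f=\bar f_e^{\,3}.$$

Two modes with the same value of the sum are thus of the form $\bar f$ and $\lambda\bar f$, where $\lambda_e^3=1$ for all $e$.

Given $\bar f$, the vector $s$ satisfies $d-1$ independent linear conditions. So $\mathbb Q(\bar f)$ has transcendence degree $d-1$, which is the dimension of $\{z\in Z:z_v=1\}$. The condition $\lambda z\in Z$ is defined over $\overline{\mathbb Q}$ and holds at $\bar f$, so it holds on this entire affine space. Hence $\lambda Z=Z$, and (G3) gives $\lambda_e=\lambda_v=1$ for all $e$. ∎

### B. Proof of Lemma 3

For $-1/\gamma<\operatorname{Re}z<-1/2$, integration by parts and the substitution $\psi=x^N$ give

$$\int_0^\infty\psi(y)y^{z-1}dy=-\frac Nz\int_0^\infty x^{(2N-1)z+N-1}(1+x)^z\,dx=-\frac Nz\,\frac{\Gamma\big((2N-1)z+N\big)\,\Gamma(-2Nz-N)}{\Gamma(-z)}.$$

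By the Gauss multiplication formula, for some constant $C>0$,

$$\Gamma(-2Nz-N)=C\,(2N)^{-2Nz}\prod_{i=0}^{2N-1}\Gamma\Big(-z-\frac12+\frac{i}{2N}\Big).$$

The factor with $i=N$ is $\Gamma(-z)$, and it cancels the denominator. The same cancellation underlies Williams' product formula for stable laws of index $1/N$ [19].

Each remaining factor is a Mellin transform that converges absolutely on the strip:

- $-1/z$ is the transform of the indicator function $\Theta$ of $(1,\infty)$;
- $(2N-1)\,\Gamma((2N-1)z+N)$ is the transform of $y^{N/(2N-1)}\exp(-y^{1/(2N-1)})$;
- $\Gamma(-z-\alpha)$, for $\alpha\le1/2$, is the transform of $y^\alpha e^{-1/y}$.

The factor $(2N)^{-2Nz}$ corresponds to a dilation. By uniqueness of the Mellin transform,

$$\psi=\Theta*H_1*\dots*H_{2N},\qquad(g_0*H)(y)=\int_0^\infty g_0(x)H(y/x)\,\frac{dx}{x},$$

where each $H_i$ is a positive multiple of $y^{\alpha_i}\exp(-c_iy^{\tau_i})$ with $c_i>0$ and $\tau_i\ne0$. Consequently,

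$$g=g_0*H_1*\dots*H_{2N},\qquad g_0(y)=\sum_j\lambda_j\Theta(\pi_jy).$$

All these integrals converge for every $y>0$, because for real $z$ in the strip $g_0(y)y^{z-1}$ and $H_i(y)y^{z-1}$ are integrable and $H_i(y)y^z$ is bounded.

The step function $g_0$ is nonzero and has at most $J-1$ sign changes. Up to positive factors and monotone changes of variables, convolution with $H_i$ is a Laplace transform. By Laguerre's rule of signs [20, Part V, Problem 80], the Laplace transform of a nonzero function has no more real zeros in the interior of its domain of convergence, counted with multiplicity, than the function has sign changes. Applying this rule $2N$ times proves the lemma. ∎
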